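# Design entropy and posterior consistency in semi-parametric linear regression

Claude

*Autonomous unpublished manuscript*

We determine the designs for which a Kullback–Leibler condition on the prior guarantees posterior consistency in simple linear regression with an unknown symmetric error density. The condition is imposed uniformly over small shifts. The covariates are non-random and not eventually constant, and the coefficients have an independent prior with a bounded, positive, continuous density. The criterion is that a histogram of the suitably standardized covariates have entropy bounded away from zero. When it holds, the posterior is consistent at every error density of finite entropy that satisfies the prior condition, however fast the covariates grow. When it fails, a single prior satisfies the condition at all symmetric Lipschitz densities with a moment of some positive order, and yet at each of them the posterior of the coefficients escapes to infinity, almost surely along a subsequence. This happens, for instance, in every two-sample problem in which one sample grows but is a vanishing fraction of the other. For bounded designs, the same construction shows that the Kullback–Leibler condition implies no rate of convergence for the slope.

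*Keywords:* consistency; design; entropy; Kullback–Leibler number; linear regression; posterior distribution; random coding

## 1. Introduction

The subject of this paper is the part played by the covariates in Bayesian regression with a nonparametric prior on the errors. The data are

$$Y_i=\alpha+\beta x_i+\epsilon_i,\qquad i=1,2,\ldots,\tag{1.1}$$

where the $\epsilon_i$ are i.i.d. with a density $f$ in the set $\mathcal F$ of densities symmetric about 0. The design $x_1,x_2,\ldots$ is non-random, except in Section 7. Write $\theta=(\alpha,\beta)$ and $\|\theta\|=\max(|\alpha|,|\beta|)$. The prior for $(f,\theta)$ is a product $\Pi=\tilde\Pi\times\mu$. *We assume throughout that the design is not eventually constant, and that $\mu$ has a bounded, continuous and everywhere positive density $\pi$.*

Let $P_0$ be the law of the data under the true value $(f_0,\theta_0)$. We call the posterior consistent if the mass it gives to each neighbourhood of $(f_0,\theta_0)$ tends to 1 $P_0$-almost surely, where $\mathcal F$ carries the weak topology.

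Diaconis and Freedman (1986) showed that consistency can fail already in the location model. Amewou-Atisso *et al.* (2003), extending the theorem of Schwartz (1965), proved that a Kullback–Leibler condition on $\tilde\Pi$ prevents this in (1.1). They restrict the design in two ways. Their Assumption A asks that, for some $\varepsilon_0>0$, the proportions of the $x_i$ above $\varepsilon_0$ and below $-\varepsilon_0$ stay bounded away from zero. Their Assumption B asks that the $x_i$ be bounded. They suggest that the latter may be dispensable for particular $f_0$, and they ask whether the posterior of $\theta$ converges at the $\sqrt n$ rate.

Since then, Tokdar (2006) has widened the class of true densities covered by Dirichlet mixtures, and Ghosal and van der Vaart (2007) have given a general theory of rates for non-identically distributed data. Chae *et al.* (2019) proved a Bernstein–von Mises theorem for certain priors on smooth densities, with bounded covariates whose second-moment matrix stays uniformly non-singular. Much less is needed if a prior null set may be ignored. Choi and Ramamoorthi (2008, Theorem 7.7) then require of the design only infinitely many $x_i$ on each side of an interval, and Ritov *et al.* (2014) obtain the $\sqrt n$ rate whenever a uniformly $\sqrt n$-consistent estimator exists. Least squares also needs little: for errors of finite variance it is strongly consistent as soon as its covariance matrix tends to zero (Lai *et al.* 1979). One might therefore suspect that Assumptions A and B are both artefacts of the proof.

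We find the exact condition, which is Assumption E of Section 2. It requires the entropy of a histogram of the standardized covariates to stay away from zero.

* Under Assumption E, the Kullback–Leibler condition (Assumption K of Section 4) gives consistency whenever $f_0$ has finite entropy (Theorem 4.1). Assumption A implies Assumption E, so no bound on the covariates is needed.
* If Assumption E fails, one prior satisfies Assumption K at every Lipschitz $f_0\in\mathcal F$ with a moment of some positive order, and is inconsistent for $\theta$ at all of them, whatever $\theta_0$ may be (Theorem 6.1).
* For every bounded design and every sequence $\delta_n\to0$, there is a prior with the same support property whose posterior for $\beta$ fails to converge at rate $\delta_n$ at all these densities (Theorem 6.2).

Entropy enters for the following reason. The residuals from a wrong line are the errors shifted by amounts that depend on the covariate. An unrestricted error density can absorb the shifts by placing a copy of $f_0$ at each of them, weighted by its frequency. The price in log-likelihood is about $n$ times the entropy of these frequencies, however large the shifts are.

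A small price does not yet make a wrong line more likely than the right one. For that we construct a prior on finitely many step densities under which, with high probability, all lines near the truth have likelihood zero. The use of rough densities against a Kullback–Leibler condition goes back to Barron *et al.* (1999), whose example concerns Hellinger consistency of a density. We choose our densities by the random coding method of Shannon (1948), and combine them with rapidly decreasing weights, in the manner of Freedman (1963).

Section 2 introduces the design condition. Sections 3 and 4 prove that it is sufficient, and Sections 5 and 6 that it is necessary. Section 7 treats a stochastic regressor. We consider one covariate only. The negative results concern specially constructed priors along a subsequence of sample sizes, and do not assert that Polya trees or Dirichlet mixtures fail.

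## 2. Entropy of the design

Let $\tilde x_n$ be the $\lceil n/2\rceil$th smallest of $x_1,\ldots,x_n$, and put

$$t_i=\frac{x_i-\tilde x_n}{1+|\tilde x_n|},\qquad T_n=\max_{i\le n}t_i-\min_{i\le n}t_i .$$

For $h>0$ and $l\in\mathbb Z$, let $p_l$ be the proportion of $t_1,\ldots,t_n$ in the bin $[(l-\frac12)h,(l+\frac12)h)$. The dependence of $t_i$ and $p_l$ on $n$ is suppressed. Define

$$H_n(h)=\sum_l p_l\log(1/p_l).$$

**Assumption E.** *For some $h>0$, $\liminf_{n\to\infty}H_n(h)>0$.*

At sample size $n$ we replace $\theta$ by $v=(a,b)$, where

$$a=\alpha_0-\alpha+(\beta_0-\beta)\tilde x_n,\qquad b=(\beta_0-\beta)(1+|\tilde x_n|).$$

Then

$$\|\theta-\theta_0\|\le|a|+|b|,\qquad |b|\le|a|+2\|\theta-\theta_0\|.\tag{2.1}$$

From now on $\epsilon_i=Y_i-\alpha_0-\beta_0x_i$ and $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$. The vector of residuals at $\theta$ is $\epsilon+Zv$, where $Zv=(a+bt_i)_{i\le n}$.

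**Lemma 2.1.**

(i) *$H_n(h)\ge\min(1-p_0,\log2)$.*

(ii) *$|t_i|\le T_n$, and there is a $T_*>0$ such that $T_n\ge T_*$ for large $n$.*

(iii) *For large $n$, $Zv$ has at least three non-zero coordinates whenever $v\neq0$.*

**Proof.** (i) We have $H_n(h)\ge-\log\max_lp_l$. If $H_n(h)<\log 2$, some bin holds more than half of the points. That bin contains the median, so it is bin 0, and $H_n(h)\ge-\log p_0\ge1-p_0$.

(ii) One of the $t_i$ is 0. If $d_n$ is the range of $x_1,\ldots,x_n$, then $T_n\ge d_n/(1+|x_1|+d_n)$, which is non-decreasing and eventually positive.

(iii) The design contains three disjoint pairs of unequal values. A non-zero affine function vanishes on at most one member of each pair. □

We always take $n$ large enough for (ii) and (iii) to hold.

**Proposition 2.1.** *Assumption A implies Assumption E. For a bounded design, Assumption E is equivalent to $\liminf n^{-1}\sum_{i\le n}(x_i-\bar x_n)^2>0$.*

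**Proof.** Take $h=\min(\varepsilon_0,1)$. If $\tilde x_n\ge0$, every $x_i<-\varepsilon_0$ has $t_i<-h$. If $\tilde x_n<0$, every $x_i>\varepsilon_0$ has $t_i>h$. The first claim follows from Lemma 2.1(i).

For a bounded design and fixed $h$, the number of occupied bins is bounded. Hence $H_n(h)\to0$ along a subsequence if and only if $p_0\to1$ along it. Assumption E is therefore equivalent to $\liminf n^{-1}\sum t_i^2>0$. Finally, the mean square about a median lies between the variance and twice the variance. □

**Remark 2.1.** In the two-sample problem, $k_n$ of the first $n$ covariates equal 1 and the rest equal 0. Assumption E holds if and only if $k_n/n$ stays away from 0 and 1.

**Remark 2.2.** For unbounded designs, second moments do not decide the matter. Suppose that $k_n=o(n)$ of the first $n$ covariates are distinct positive integers, with $k_n\to\infty$, and that the rest are 0. Then

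$$H_n(h)\le H_n(1)=\frac{k_n\log n}{n}+o(1).$$

So Assumption E holds if and only if $\liminf k_n(\log n)/n>0$, whatever the sizes of the integers. It holds for $k_n\sim n/\log n$, although almost all the covariates coincide. It fails for the values $1,\ldots,k_n$ with $k_n\sim n/(\log n)^2$, although the smallest eigenvalue of $n^{-1}\sum(1,x_i)^{\rm T}(1,x_i)$ then tends to 1.

**Remark 2.3.** By Lemma 2.1(i), the trends $x_i=i$ and $x_i=2^i$ satisfy Assumption E. The trend $x_i=\log i$ does not, because its $t_i$ are bounded and $p_0\to1$ for every $h$.

## 3. Tests

Write $f^n(z)=\prod_{i\le n}f(z_i)$. For a set $\mathcal W\subset\mathcal F\times\mathbb R^2$ of values of $(f,v)$, put

$$I_n(\mathcal W)=\int_{\mathcal W}\frac{f^n(\epsilon+Zv)}{f_0^n(\epsilon)}\,dv\,d\tilde\Pi(f).$$

Scaling $\tilde\Pi$ does not change the posterior, so we allow it to have total mass at most 1. The Jacobian of $\theta\mapsto v$ is constant. By (2.1), for every $R'>0$,

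$$\Pi(\mathcal W\mid Y_1,\ldots,Y_n)\le\frac{\sup\pi}{\inf_{\|\theta-\theta_0\|\le R'}\pi(\theta)}\;\frac{I_n(\mathcal W)}{I_n\{|a|+|b|\le R'\}}.\tag{3.1}$$

Our lower bound for the denominator will contain a factor $1/T_n$, which may be smaller than any exponential. We therefore need the same factor in the numerator. Let $i'$ and $i''$ be indices at which $t_i$ is smallest and largest, and set $D_n=f_0(\epsilon_{i'})f_0(\epsilon_{i''})$.

**Definition 3.1.** *Sets $\mathcal W_n$ are* negligible *if there are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every $\tilde\Pi$,*

$$P_0\{D_nT_nI_n(\mathcal W_n)>e^{-cn}\}\le e^{-cn/\log n}.$$

A finite union of negligible sequences is negligible. Let $P_{f,v}$ be the law under which the variables $\epsilon_i+a+bt_i$ are i.i.d. with density $f$. The next lemma integrates the coefficients out against two observations, a device familiar from minimal training samples (Berger *et al.* 1998).

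**Lemma 3.1.** *Let $A$ be an event that does not involve $\epsilon_{i'}$ or $\epsilon_{i''}$. If $P_{f,v}(A)\le e^{-2cn}$ for all $(f,v)\in\mathcal W$, then*

$$P_0\{D_nT_nI_n(\mathcal W)>e^{-cn}\}\le P_0(A^c)+e^{-cn}.$$

**Proof.** Given $\epsilon_{i'}$ and $\epsilon_{i''}$, the $P_0$-expectation of $1_AD_nI_n(\mathcal W)$ is at most

$$\int_{\mathcal W}P_{f,v}(A)\,f(\epsilon_{i'}+a+bt_{i'})\,f(\epsilon_{i''}+a+bt_{i''})\,dv\,d\tilde\Pi(f)\le\frac{e^{-2cn}}{T_n},$$

because $(a,b)\mapsto(a+bt_{i'},a+bt_{i''})$ has determinant $T_n$. Apply Markov's inequality. □

In the tests below, $i'$ and $i''$ are omitted from every sum and average over observations. Fix $L$ with $P_0(|\epsilon_1|\le L)\ge\frac34$. The next two results adapt the tests in Section 3 of Amewou-Atisso *et al.* (2003).

**Lemma 3.2.** *Let $\tau,q>0$, and let $J_n\subset\{1,\ldots,n\}$ have at least $qn$ elements. The sets*

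$$\{a+bt_i\le-\tau\text{ for all }i\in J_n\},\qquad\{a+bt_i\ge\tau\text{ for all }i\in J_n\}$$

*are negligible, with constants that depend on $f_0$ only through $L$.*

**Proof.** On the first set, the symmetry of $f$ gives $\mathrm E_{f,v}\tanh(\epsilon_i-\tau)\ge0$ for $i\in J_n$. On the other hand,

$$\mathrm E_0\tanh(\epsilon_i-\tau)=-\tfrac12\mathrm E_0\{\tanh(\epsilon_i+\tau)-\tanh(\epsilon_i-\tau)\}\le-\frac{3\tau}{4\cosh^2(L+\tau)}=:-2d.$$

Let $A$ be the event that the average of $\tanh(\epsilon_i-\tau)$ over $J_n$ is at most $-d$. By Hoeffding's inequality, $P_0(A^c)$ and $P_{f,v}(A)$ are uniformly exponentially small, so Lemma 3.1 applies. The second set is handled by changing signs. □

**Proposition 3.1.** *Let $\tau>0$, and let $\varphi:\mathbb R\to[-1,1]$ have Lipschitz constant at most 1. For every design, the sets $\{|a|>\tau\}$ and $\{\int\varphi f\ge\int\varphi f_0+3\tau\}$ are negligible. The constants do not depend on $\varphi$, and depend on $f_0$ only through $L$.*

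**Proof.** Order the indices by $t_i$ and split them into three consecutive blocks of at least $n/4$ elements each, with the median in the middle block $J$. Suppose that $|a+bt_i|>\tau$ for some $i\in J$. Since $a+bt$ is monotone in $t$, on one of the outer blocks it is either at least $\tau$ throughout or at most $-\tau$ throughout. By Lemma 3.2, the set $\mathcal M=\{\max_{i\in J}|a+bt_i|>\tau\}$ is negligible. It contains $\{|a|>\tau\}$.

Outside $\mathcal M$, the inequality $\int\varphi f\ge\int\varphi f_0+3\tau$ gives $\mathrm E_{f,v}\varphi(\epsilon_i)\ge\int\varphi f_0+2\tau$ for $i\in J$. Apply Hoeffding's inequality and Lemma 3.1 to the event that the average of $\varphi(\epsilon_i)$ over $J$ is at most $\int\varphi f_0+\tau$. □

The entropy is needed only for $b$. When few covariates differ from the median, we weight each observation by the rarity of its covariate.

**Proposition 3.2.** *Under Assumption E, $\{|b|>\delta\}$ is negligible for every $\delta>0$.*

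**Proof.** Suppose that $H_n(h)\ge H>0$ for large $n$. Put $p=1-p_0$ and $C=2+2L/(\delta h)$. Choose $p_*\in(0,H/2)$ so that $q\log(1+C/q)\le H/8$ for $0<q\le p_*$.

Consider first those $n$ with $p\ge p_*$. At least $np_*/2$ of the $t_i$ lie in one of the half-lines $(-\infty,-h/2]$ and $[h/2,\infty)$. Put $\tau=\delta h/4$. If $|a|\le\tau$ and $|b|>\delta$, then on this group $a+bt_i$ is either at least $\tau$ throughout or at most $-\tau$ throughout. Lemma 3.2 and Proposition 3.1 give the required bound.

Now let $p<p_*$. For $t_i$ in a bin $l\ne0$, set $\ell_i=\log(1/p_l)\le\log n$, and let $\Lambda=\sum\ell_i$. Bin 0 contributes at most $p$ to the entropy, so

$$\Lambda\ge n(H-p_*)-2\log n\ge nH/2$$

for large $n$. Take $A=\{\sum\ell_i1\{|\epsilon_i|\le L\}\ge\Lambda/2\}$. Since $\sum\ell_i^2\le\Lambda\log n$, Hoeffding's inequality gives $P_0(A^c)\le\exp\{-\Lambda/(8\log n)\}$.

Fix $(f,v)$ with $|b|>\delta$. Let $q_l$ be the mass that $f$ gives to the interval with centre $a+blh$ and half-length $L+|b|h/2$. For $t_i$ in bin $l$ we have $P_{f,v}(|\epsilon_i|\le L)\le q_l$. No point lies in more than $C$ of these intervals, so $\sum q_l\le C$. By Markov's inequality and the concavity of the logarithm,

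$$P_{f,v}(A)\le e^{-\Lambda/2}\prod_{l\ne0,\ p_l>0}\Big(1+\frac{q_l}{p_l}\Big)^{np_l}\le e^{-\Lambda/2}\Big(1+\frac Cp\Big)^{np}\le e^{-nH/8}.$$

Lemma 3.1 completes the proof. □

## 4. Consistency of the posterior

Let $K(f,g)=\int f\log(f/g)$ and $f_s(y)=f(y-s)$.

**Assumption K.** *For every $\delta>0$ there is an $\eta>0$ such that*

$$\tilde\Pi\Big\{f:\sup_{|s|\le\eta}K(f_0,f_s)<\delta\Big\}>0.$$

By Lemma 4.1(a) of Amewou-Atisso *et al.* (2003), this follows from the hypotheses on $f_0$ and $\tilde\Pi$ in their Theorem 4.1, and so it covers their Polya tree priors. It also holds if $f_0$ is in the Kullback–Leibler support of $\tilde\Pi$ and $s\mapsto K(f_0,f_s)$ is continuous at 0 for almost all $f$. Their Lemma 6.1 gives this continuity for normal mixtures, under moment conditions.

**Lemma 4.1.** *Under Assumption K, for every $c>0$,*

$$e^{cn}\,T_n\,I_n\{|a|+|b|\le1+1/T_*\}\to\infty\qquad P_0\text{-a.s.}$$

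**Proof.** Choose $\delta$ with $2(\delta+\sqrt{\delta/2})<c$. Let $\mathcal V$ be the set in Assumption K, where we may take $\eta\le1$. Let $U(y)$ be the average of $\log_+\{f_0(y)/f(y+s)\}$ when $f$ has law $\tilde\Pi(\cdot\mid\mathcal V)$ and $s$ is uniform on $[-\eta,\eta]$. For any density $g$, Pinsker's inequality gives

$$\int f_0\log_+(g/f_0)\le\int(g-f_0)_+\le\sqrt{K(f_0,g)/2}.$$

Hence $\mathrm E_0U(\epsilon_1)\le\delta+\sqrt{\delta/2}$.

The rectangle $G_n=\{|a|\le\eta/2,\ |b|\le\eta/(2T_n)\}$ has area $\eta^2/T_n$ and lies in the set in the statement. Within it, for fixed $b$ and $i$, the shift $a+bt_i$ runs over a subinterval of $[-\eta,\eta]$ of half the length. By Jensen's inequality,

$$T_nI_n(\mathcal V\times G_n)\ge\eta^2\,\tilde\Pi(\mathcal V)\exp\Big\{-2\sum_{i\le n}U(\epsilon_i)\Big\}.$$

The strong law of large numbers finishes the proof. □

**Theorem 4.1.** *Suppose that Assumptions E and K hold and that $\int f_0|\log f_0|<\infty$. Then, for every $\theta_0$, the posterior of $(f,\theta)$ is consistent at $(f_0,\theta_0)$.*

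**Proof.** Bounded Lipschitz functions generate the weak topology. By (2.1), the complement $\mathcal W_n$ of a given neighbourhood of $(f_0,\theta_0)$ is therefore covered by a fixed finite number of sets from Propositions 3.1 and 3.2. By the Borel–Cantelli lemma, there is a $c>0$ such that almost surely $D_nT_nI_n(\mathcal W_n)\le e^{-2cn}$ for large $n$.

The integrability of $\log f_0(\epsilon_1)$ gives $\max_{i\le n}|\log f_0(\epsilon_i)|=o(n)$ almost surely. Thus $T_nI_n(\mathcal W_n)\le e^{-cn}$ eventually. Now use (3.1) and Lemma 4.1. □

## 5. Priors on step densities

In this section $n$ is fixed and $\epsilon$ is a point of $\mathbb R^n$. We construct a prior for $f$ under which, for most $\epsilon$, the likelihood vanishes on one prescribed rectangle $S$ of values of $v$ and is not small near another rectangle $G$. Area is denoted by $|\cdot|$, and $G^+$ is the set of points within distance 1 of $G$.

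**Proposition 5.1.** *Let $\mathcal E\subset\mathbb R^n$ be compact, let $S,G$ be compact rectangles of positive area, and let $\zeta,\rho>0$. Suppose that, for some positive, even, continuous function $k$ on $\mathbb R$,*

$$|S|\sup_{\mathcal E+ZS}k^n\le\zeta^2\,|G|\inf_{\mathcal E+ZG}k^n.\tag{5.1}$$

*Let $\mathcal G\subset\mathcal F$ be a finite set of bounded, positive densities. Let $\mathcal P$ be a family of laws on $\mathbb R^n$ whose densities are uniformly bounded and form a compact subset of $L_1$.*

*Then there is a prior $Q$ on finitely many symmetric step densities, and a set $\mathcal E'\subset\mathcal E$ with $\sup_{P\in\mathcal P}P(\mathcal E\setminus\mathcal E')\le36\zeta$, with the following property. For every $\epsilon\in\mathcal E'$, the function $m(z)=\int f^n(z)\,dQ(f)$ satisfies*

$$m(\epsilon+Zv)=0\qquad\text{for all }v\in S,\tag{5.2}$$

*and, for every $g\in\mathcal G$,*

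$$\int_{G^+}m(\epsilon+Zv)\,dv\ge\frac{|G|}{256\,n^2\,\#\mathcal G}\ \inf_{v\in G,\ \|s\|_\infty\le\rho}g^n(\epsilon+Zv+s).\tag{5.3}$$

**Proof.** Choose $A$ so that $\mathcal E+Z(S\cup G)\subset(-A,A)^n$. Restrict $k$ to $[-A,A]$ and normalize it to a probability density, which does not affect (5.1). Let $k_S$ and $k_G$ be the supremum and the infimum in (5.1), and put

$$\lambda=\frac1{\zeta|G|k_G},\qquad\text{so that}\qquad\lambda|S|k_S\le\zeta.$$

*Step 1: the random prior.* A *codeword* is a vector $W=(W_1,\ldots,W_N)$ of i.i.d. variables with density $k$. For $g\in\mathcal G$ and $r>0$, let $\Gamma_g=N^{-1}\sum_l(g/k)(W_l)$ and define the symmetric step density

$$f_{W,g}(y)=\frac1{4rN\Gamma_g}\sum_{l=1}^N\frac{g(W_l)}{k(W_l)}\big(1\{|y-W_l|\le r\}+1\{|y+W_l|\le r\}\big).$$

A *tuple* of $W$ is a vector $w=(\pm W_{l_1},\ldots,\pm W_{l_n})$. Tuples are distinguished by their signs and labels, so there are $(2N)^n$ of them. A tuple is *proper* if its labels are distinct. There are $\nu=2^nN!/(N-n)!$ proper tuples, and each has density $k^n$. Expanding the product gives

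$$f_{W,g}^n(z)=(4rN\Gamma_g)^{-n}\sum_{w}\frac{g^n(w)}{k^n(w)}\,1\{\|z-w\|_\infty\le r\},\tag{5.4}$$

where the sum is over all tuples.

Let $B$ bound the densities in $\mathcal P$. Fix $N$ so large that

$$\nu\ge\tfrac12(2N)^n,\qquad\lambda|S|B\,\frac{(2N)^n-\nu}{\nu}\le\zeta,\tag{5.5}$$

and that $\max_g\Gamma_g^n\le2$ has conditional probability at least $\frac34$ given any values of $W_1,\ldots,W_n$. The last requirement can be met because $(g/k)(W_1)$ is bounded and has mean at most 1. All limits below are taken as $r\to0$.

Let $\mathcal C$ be the orthogonal projection of $[-1,1]^n$ on the orthogonal complement of the plane $Z\mathbb R^2$. For $D\subset\mathbb R^2$, the tube $ZD+r\mathcal C$ has volume $\sigma r^{n-2}|D|$, where $\sigma>0$ is a constant. Take

$$M=\big\lceil\lambda/(\nu\sigma r^{n-2})\big\rceil$$

independent codewords, and let $Q$ give equal weight to the resulting $M\cdot\#\mathcal G$ densities. Note that $M\to\infty$ and $M\nu\sigma r^{n-2}\to\lambda$.

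*Step 2: missing $S$.* If (5.2) fails, then by (5.4) some codeword has a tuple in $\epsilon+ZS_r+r\mathcal C$, where $S_r$ is an $O(r)$-neighbourhood of $S$. Call this event $F_1(\epsilon)$.

The expected number of proper tuples in this tube is at most

$$M\nu\sigma r^{n-2}|S_r|\,(k_S+o(1))\le\zeta+o(1),$$

uniformly in $\epsilon\in\mathcal E$. For improper tuples we integrate over $\epsilon$ first. A given vector lies in the tube for a set of $\epsilon$ of $P$-measure at most $B\sigma r^{n-2}|S_r|$. By (5.5), improper tuples therefore contribute at most $\zeta+o(1)$. Hence, for each $P\in\mathcal P$,

$$\limsup\int_{\mathcal E}\Pr\{F_1(\epsilon)\}\,dP(\epsilon)\le2\zeta.\tag{5.6}$$

*Step 3: hitting $G$.* Put $r'=(1-1/n)r$ and $\mathcal T=\epsilon+ZG+r'\mathcal C$. For a codeword with exactly one proper tuple $w$ in $\mathcal T$ and with $\max_g\Gamma_g^n\le2$, set $\xi=1/k^n(w)$. For any other codeword set $\xi=0$. By symmetry among the proper tuples,

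$$\mathrm E\xi=\nu\int_{\mathcal T}\Pr\big\{\text{no other proper tuple is in }\mathcal T,\ \max_g\Gamma_g^n\le2\ \big|\ (W_1,\ldots,W_n)=w\big\}\,dw.\tag{5.7}$$

We claim that, for almost every $W\in\mathbb R^N$, no other proper tuple $w'$ differs from $w=(W_1,\ldots,W_n)$ by an element of $Z\mathbb R^2$. For fixed signs and labels, $W\mapsto w'-w$ is a non-zero linear map. It sends each coordinate vector to a vector with at most two non-zero coordinates. By Lemma 2.1(iii), its range is not contained in $Z\mathbb R^2$. The inverse image of that plane is thus a proper subspace, which proves the claim.

In (5.7), write $w=\epsilon+Zv+r'y$ with $v\in G$ and $y\in\mathcal C$. If a second proper tuple lies in $\mathcal T$ for arbitrarily small $r$, then the limiting codeword $(\epsilon+Zv,W_{n+1},\ldots,W_N)$ belongs to the null set of the claim. Fubini's theorem and dominated convergence give, for almost every $\epsilon\in\mathcal E$,

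$$\liminf M\,\mathrm E\xi\ge\tfrac34(1-1/n)^{n-2}\lambda|G|>\lambda|G|/4.$$

Let $\Xi$ be the sum of $\xi$ over the $M$ codewords, and let $F_2(\epsilon)=\{\Xi<\lambda|G|/8\}$. For small $r$ we have $\xi\le2/k_G$, so $\operatorname{var}\Xi\le2\mathrm E\Xi/k_G$. By Chebyshev's inequality,

$$\limsup\Pr\{F_2(\epsilon)\}\le\frac{32}{\lambda|G|k_G}=32\zeta\tag{5.8}$$

for almost every $\epsilon\in\mathcal E$.

*Step 4: the value of a hit.* We show that (5.3) holds outside $F_2(\epsilon)$. Let $D=\{v:\|Zv\|_\infty\le1\}$. Each section of $[-1,1]^n$ parallel to $Z\mathbb R^2$ lies in a translate of $Z(2D)$. Therefore $2^n\le4\sigma|D|$.

Any $w\in\mathcal T$ satisfies $\|w-\epsilon-Zv'\|_\infty\le r'$ for some $v'$ within $O(r)$ of $G$. Every $v\in v'+(r/n)D$ then has $\|w-\epsilon-Zv\|_\infty\le r$. For small $r$ these $v$ lie in $G^+$, and $g^n(w)\ge g_*$, where $g_*$ is the infimum in (5.3). Using (5.4), then $M\le2\lambda/(\nu\sigma r^{n-2})$ and (5.5), we obtain

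$$\int_{G^+}m(\epsilon+Zv)\,dv\ \ge\ \frac{\Xi\,g_*\,(r/n)^2|D|}{2(4rN)^n\,M\,\#\mathcal G}\ \ge\ \frac{\Xi\,g_*\,\sigma|D|}{8n^22^n\lambda\,\#\mathcal G}\ \ge\ \frac{\Xi\,g_*}{32n^2\lambda\,\#\mathcal G}.$$

This gives (5.3) when $\Xi\ge\lambda|G|/8$.

*Step 5: one choice for all $P$.* Let $X_P$ be the $P$-measure of the set of $\epsilon\in\mathcal E$ for which $F_1(\epsilon)$ or $F_2(\epsilon)$ occurs. By (5.6), (5.8) and Fatou's lemma, $\limsup\mathrm EX_P\le34\zeta$.

A codeword affects these events only at those $\epsilon$ for which it has a tuple in one of the two tubes. Such $\epsilon$ form a set of volume $O(r^{n-2})=O(1/M)$, uniformly in the codeword. Replacing one codeword therefore changes $X_P$ by $O(1/M)$. By the inequality of Efron and Stein (1981), a symmetric function of $M$ i.i.d. arguments that changes by at most $d$ when one argument is replaced has variance at most $Md^2/2$. Thus $\operatorname{var}X_P\to0$.

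Take a finite $\zeta$-net of $\mathcal P$ in $L_1$. For small $r$, some realization of the codewords has $X_P\le35\zeta$ on the net, and hence $X_P\le36\zeta$ on $\mathcal P$. This realization defines $Q$ and $\mathcal E'$. □

## 6. Inconsistency and slow convergence

Let $\mathcal L_j$ consist of the $f\in\mathcal F$ with Lipschitz constant at most $j$ and $\int|y|^{1/j}f(y)\,dy\le j$. These sets increase with $j$. Their union $\mathcal L$ is the class of symmetric Lipschitz densities with a moment of some positive order. It includes all centred normal, Cauchy, Student, logistic and double exponential densities. The facts we need about $\mathcal L_j$ are proved in the Appendix.

Write $I_n^Q$ for $I_n$ computed with $Q$ in place of $\tilde\Pi$.

**Proposition 6.1.** *Let $S_n=[-1,1]\times[-R_n,R_n]$ with $R_n>0$, and suppose that either*

(a) *Assumption E fails and $R_n=R$ is constant, or*

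(b) *the design is bounded and $R_n\to0$.*

*Given $j\ge1$ and $c,\zeta>0$, there is an $R'<\infty$ such that the following holds for infinitely many $n$. There is a prior $Q$ on finitely many symmetric step densities such that, for every $f_0\in\mathcal L_j$, with $P_0$-probability at least $1-38\zeta$,*

$$I_n^Q(\mathcal F\times S_n)=0\qquad\text{and}\qquad T_nI_n^Q\{|a|+|b|\le R'\}\ge e^{-cn}.\tag{6.1}$$

**Proof.** Put $\gamma=1/j$ and $\omega=c\zeta/8$. Take $\mathcal G_0=\mathcal G(j,\omega)$, $\Delta$ and $C$ from Lemma A.2, and put $\omega'=\omega/\{C(1+j)\}$. For $f_0\in\mathcal L_j$, let $g\in\mathcal G_0$ be the density given by that lemma.

Let $\rho_1,\ldots,\rho_n\ge0$ be non-random with $n^{-1}\sum\rho_i^\gamma\le\omega'$. The non-negative variable $\sum\{\Delta(\epsilon_i)+C(1+|\epsilon_i|^\gamma)\rho_i^\gamma\}$ has mean at most $2n\omega$. By Markov's inequality, with probability at least $1-\zeta$,

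$$g^n(\epsilon+s)\ge e^{-cn/4}f_0^n(\epsilon)\qquad\text{whenever }|s_i|\le\rho_i\text{ for all }i.\tag{6.2}$$

Choose $\rho\in(0,1)$ with $(4\rho)^\gamma\le\omega'/2$. We apply Proposition 5.1 with $S=S_n$,

$$\mathcal P=\{f_0^n:f_0\in\mathcal L_j\},\qquad\mathcal E=\Big\{\epsilon:n^{-1}\sum|\epsilon_i|^\gamma\le j/\zeta\Big\}.$$

The family $\mathcal P$ is admissible by Lemma A.1, and $P_0(\mathcal E)\ge1-\zeta$. It remains to choose $G$, $k$ and $\mathcal G$.

Under (b), take $G=[-\rho,\rho]\times[-\rho/T_n,\rho/T_n]$, $k=1$ and $\mathcal G=\mathcal G_0$. Since $T_n$ is bounded and $|S_n|\to0$, (5.1) holds for large $n$. The infimum in (5.3) is bounded below by (6.2) with $\rho_i=3\rho$.

Under (a), define the following constants in turn:

$$R_1=\frac R{\rho\zeta^2},\qquad u_*=\frac{\omega'}{2R_1^\gamma},\qquad R_2^\gamma=R^\gamma+\frac{2j/\zeta+3}{u_*},\qquad h=\frac\rho{R_2}.$$

Since Assumption E fails, infinitely many $n$ have $H_n(h)\le\min(c/8,\frac12)$. For such an $n$, put $u_n=n^{-1}\sum|t_i|^\gamma$. There are two cases.

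*Case 1: $u_n\le u_*$.* Take $G=[-\rho,\rho]\times[-R_1,R_1]$, $k=1$ and $\mathcal G=\mathcal G_0$. Then (5.1) holds with equality. The infimum in (5.3) is bounded below by (6.2) with $\rho_i=2\rho+R_1|t_i|$. This choice is allowed because $n^{-1}\sum\rho_i^\gamma\le(2\rho)^\gamma+R_1^\gamma u_n\le\omega'$.

*Case 2: $u_n>u_*$.* Take $G=[-\rho,\rho]\times[R_2,R_2+\rho/T_n]$. By the subadditivity of $|y|^\gamma$,

$$n^{-1}\sum|z_i|^\gamma\le R^\gamma u_n+j/\zeta+1\quad\text{on }\mathcal E+ZS,$$

$$n^{-1}\sum|z_i|^\gamma\ge R_2^\gamma u_n-j/\zeta-1\quad\text{on }\mathcal E+ZG.$$

The second bound exceeds the first by at least 1. So (5.1) holds with $k(y)=\exp(\Lambda|y|^\gamma)$ for a sufficiently large $\Lambda$, which may depend on $n$. Let $\mathcal G$ consist of the symmetric densities

$$\bar g(y)=\sum_l\frac{p_l}2\{g(y-l\rho)+g(y+l\rho)\},\qquad g\in\mathcal G_0.$$

Suppose that $\|z-\epsilon-Zv\|_\infty\le\rho$ for some $v\in G$, and that $t_i$ is in bin $l$. Then $|R_2t_i-l\rho|\le\rho/2$ and $|(b-R_2)t_i|\le\rho$. Thus $z_i=\epsilon_i+l\rho+s_i$ with $|s_i|\le4\rho$. It follows that $\bar g(z_i)\ge\frac12p_l\,g(\epsilon_i+s_i)$, and the factor $\frac12$ may be omitted when $l=0$. Lemma 2.1(i) gives $1-p_0\le H_n(h)$, so

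$$\bar g^n(z)\ge2^{-n(1-p_0)}e^{-nH_n(h)}g^n(\epsilon+s)\ge e^{-cn/4}g^n(\epsilon+s).$$

Now use (6.2) with $\rho_i=4\rho$.

In every case, on the event (6.2) the infimum in (5.3) is at least $e^{-cn/2}f_0^n(\epsilon)$ for some member of $\mathcal G$. Moreover, $T_n|G|$ is bounded away from zero, $\#\mathcal G\le\#\mathcal G_0$, and $G^+\subset\{|a|+|b|\le R'\}$ for some $R'$ independent of $n$. For large $n$, (5.2) and (5.3) therefore give (6.1). The exceptional probability is at most $36\zeta+2\zeta$. □

**Theorem 6.1.** *Suppose that Assumption E fails. There are a countably supported prior $\tilde\Pi$ and integers $n_1<n_2<\cdots$, depending only on the design and on $\mu$, such that, for every $f_0\in\mathcal L$:*

(i) *Assumption K holds, and $\tilde\Pi\{f:K(f_0,f)<\delta,\ \int f_0\{\log_+(f_0/f)\}^2<\infty\}>0$ for all $\delta>0$;*

(ii) *for every $\theta_0\in\mathbb R^2$,*

$$\Pi\{\|\theta-\theta_0\|\le j\mid Y_1,\ldots,Y_{n_j}\}\to0\qquad P_0\text{-a.s. as }j\to\infty.$$

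**Proof.** Let $Q_j'$ be uniform on the set $\mathcal G(j,1/j)$ of Lemma A.2. Up to normalization, the prior will be

$$\tilde\Pi=\sum_{j\ge1}\frac{\kappa_j}2(Q_j+Q_j'),\qquad\kappa_1=\tfrac12,\quad0<\kappa_{j+1}\le\kappa_j/2.$$

Part (i) follows from (A.1), whatever the $Q_j$ and $\kappa_j$ are.

Suppose that $\kappa_1,\ldots,\kappa_j$ have been chosen, together with $Q_i$ and $n_i$ for $i<j$. Put $\zeta=2^{-j}$. Let $\mathcal D_j$ be the union of the supports of $Q_1,\ldots,Q_{j-1},Q_1',\ldots,Q_j'$. This is a finite set of densities with jumps, so it is disjoint from the compact set $\mathcal L_j$. The two sets are therefore at positive distance in the bounded Lipschitz metric. That is, there is a $\tau>0$ such that each pair $f\in\mathcal D_j$, $f_0\in\mathcal L_j$ has $\int\varphi f\ge\int\varphi f_0+3\tau$ for some $\varphi$ as in Proposition 3.1.

One value of $L$ serves for all of $\mathcal L_j$. By Proposition 3.1, the set

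$$\mathcal W_j=(\mathcal D_j\times\mathbb R^2)\cup\{|a|>1\}$$

is negligible, uniformly in $f_0\in\mathcal L_j$. Also $\mathrm E_0|\log D_n|$ is bounded on $\mathcal L_j$, by Lemma A.1. Hence there is a $c>0$ such that, for all large $n$,

$$\sup_{f_0\in\mathcal L_j}P_0\{T_nI_n(\mathcal W_j)>e^{-2cn}\}\le\zeta.\tag{6.3}$$

This bound holds for every $\tilde\Pi$, and so is unaffected by the choices still to be made.

Apply Proposition 6.1(a) with these $j,c,\zeta$ and with $R=2j+1$. It provides $R'$ and infinitely many sample sizes. Among them choose $n=n_j$, larger than its predecessors, such that (6.3) holds and

$$\frac{\sup\pi}{\inf_{\|\theta\|\le j+R'}\pi(\theta)}\,e^{-cn}\le\zeta\kappa_j.\tag{6.4}$$

Let $Q_j$ be the corresponding prior $Q$. Finally, choose $\kappa_{j+1}\le\kappa_j/2$ so small that $2\kappa_{j+1}|S_n|T_n\le\zeta e^{-2cn}$. This completes the induction.

Now let $f_0\in\mathcal L_j$, $\|\theta_0\|\le j$ and $n=n_j$. The stages after the $j$th have total mass at most $2\kappa_{j+1}$, so their contribution to $I_n(\mathcal F\times S_n)$ has expectation at most $2\kappa_{j+1}|S_n|$. It exceeds $e^{-2cn}/T_n$ with probability at most $\zeta$. Combining this with (6.1) and (6.3), we have, with probability at least $1-40\zeta$,

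$$T_nI_n\{|a|>1\text{ or }v\in S_n\}\le2e^{-2cn},\qquad T_nI_n\{|a|+|b|\le R'\}\ge\tfrac12\kappa_je^{-cn}.$$

On this event, (3.1) and (6.4) give

$$\Pi\{|a|>1\text{ or }v\in S_n\mid Y_1,\ldots,Y_n\}\le4\cdot2^{-j}.\tag{6.5}$$

By (2.1), the set in (6.5) contains $\{\|\theta-\theta_0\|\le j\}$. Any fixed $f_0\in\mathcal L$ and $\theta_0$ meet our conditions for all large $j$, so (ii) follows from the Borel–Cantelli lemma. □

Every density in $\mathcal L$ has finite entropy, by Lemma A.1. Theorems 4.1 and 6.1 therefore combine as follows.

**Corollary 6.1.** *Fix any $f_0\in\mathcal L$ and $\theta_0\in\mathbb R^2$. The following are equivalent:*

(i) *the design satisfies Assumption E;*

(ii) *the posterior of $(f,\theta)$ is consistent for every $\tilde\Pi$ satisfying Assumption K;*

(iii) *the posterior of $\theta$ is consistent for every $\tilde\Pi$ satisfying Assumption K.*

The construction also applies to well-balanced designs, where it limits the speed of convergence.

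**Theorem 6.2.** *Let the design be bounded, and let $\delta_n>0$ tend to 0. There are a countably supported prior $\tilde\Pi$ and integers $n_1<n_2<\cdots$ such that, for every $f_0\in\mathcal L$ and every $\theta_0$, part* (i) *of Theorem 6.1 holds and*

$$\Pi\{|\beta-\beta_0|\le\delta_{n_j}\mid Y_1,\ldots,Y_{n_j}\}\to0\qquad P_0\text{-a.s.}$$

**Proof.** The failure of Assumption E entered the preceding proof only through Proposition 6.1(a). Use Proposition 6.1(b) in its place, with $R_n=(1+\sup_i|x_i|)\delta_n$. The set in (6.5) then contains $\{|b|\le R_n\}$, and hence $\{|\beta-\beta_0|\le\delta_n\}$. □

**Remark 6.1.** For normal or Cauchy $f_0$, the dominating densities $g_\eta$ in Remark 4.1 of Amewou-Atisso *et al.* (2003) belong to $\mathcal L$. By Theorem 6.1(i), our priors then satisfy the prior hypothesis of their Theorem 4.1 in its original form. If the design satisfies Assumptions A and B, the prior of Theorem 6.2 meets all the hypotheses of that theorem. Those hypotheses thus imply neither the $\sqrt n$ rate nor any other rate for the slope.

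## 7. Stochastic regressor

Let the covariates now be i.i.d. and independent of the errors, with a law that is either known or a priori independent of $(f,\theta)$. The posterior of $(f,\theta)$ is then the one obtained by treating them as fixed. Amewou-Atisso *et al.* (2003, Section 8) assume that this law has compact support. Under our conditions on $\mu$ and $f_0$, it needs no moments at all.

**Corollary 7.1.** *Suppose that the law of the covariate is not a point mass, that Assumption K holds and that $\int f_0|\log f_0|<\infty$. Then the posterior of $(f,\theta)$ is consistent at $(f_0,\theta_0)$.*

**Proof.** Choose $u<u'$ such that $(-\infty,u]$ and $[u',\infty)$ both have positive probability. Almost surely the medians $\tilde x_n$ are bounded, and each half-line receives a positive limiting proportion of the covariates. For each $n$, one of the half-lines is at distance at least $(u'-u)/2$ from $\tilde x_n$. So $1-p_0$ stays away from zero for small $h$, and Lemma 2.1(i) gives Assumption E. Apply Theorem 4.1 conditionally on the covariates. □

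## Appendix

Let $\psi(y)=\frac16$ for $|y|\le1$ and $\psi(y)=1/(3y^2)$ for $|y|>1$. This symmetric density has jumps at $\pm1$, and

$$\psi(y+s)\ge\frac1{6(1+|y|)^2(1+|s|)^2}.$$

We also use the inequality $\log(1+u)\le ju^{1/j}$ for $u\ge0$.

**Lemma A.1.** *The densities in $\mathcal L_j$ are bounded by $j$. The set $\mathcal L_j$ is compact for locally uniform convergence and in $L_1$, and $\sup_{f\in\mathcal L_j}\int f|\log f|<\infty$.*

**Proof.** The graph of $f$ lies above a triangle of height $f(y)$ and area $f(y)^2/j$, so $f\le\sqrt j\le j$. The moment bound gives tightness. Compactness then follows from the Arzelà–Ascoli theorem, Fatou's lemma and Scheffé's lemma. Finally,

$$\int f\log_+(1/f)\le\int f\log_+(\psi/f)+\int f\log(1/\psi)\le1+\log6+2j^2.\qquad\square$$

**Lemma A.2.** *Let $j\ge1$, $\gamma=1/j$ and $\omega>0$. There exist a finite set $\mathcal G(j,\omega)\subset\mathcal F$ of bounded, positive densities with jumps, a constant $C>0$, and a function $\Delta\ge0$ bounded by a multiple of $\log(2+|y|)$, with the following property. Every $f_0\in\mathcal L_j$ satisfies $\int\Delta f_0\le\omega$ and, for some $g\in\mathcal G(j,\omega)$,*

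$$\log\frac{f_0(y)}{g(y+s)}\le\Delta(y)+C(1+|y|^\gamma)|s|^\gamma\qquad\text{for all }y,s.\tag{A.1}$$

**Proof.** Choose $\kappa\in(0,1)$ with $-\log(1-\kappa)\le\omega/2$, and set

$$\Delta(y)=-\log(1-\kappa)+1\{|y|>A\}\log\{24j(1+|y|)^2/\kappa\}.$$

By the moment bound, we can fix $A$ so large that $\int\Delta f_0\le\omega$ on $\mathcal L_j$. Put $d=\kappa/\{24(1+A)^2\}$ and $\eta=d/(2j)<1$. By Lemma A.1 there is a finite subset of $\mathcal L_j$ such that each $f_0\in\mathcal L_j$ is within $d/2$ of one of its members $f_1$, uniformly on $[-A,A]$. Let $\mathcal G(j,\omega)$ consist of the corresponding densities $g=(1-\kappa)f_1+\kappa\psi$.

Suppose that $|s|\le\eta$. If $|y|\le A$, then $f_1(y+s)\ge f_0(y)-d$ and $\kappa\psi(y+s)\ge d$, so $g(y+s)\ge(1-\kappa)f_0(y)$. If $|y|>A$, then $g(y+s)\ge\kappa/\{24(1+|y|)^2\}$ and $f_0(y)\le j$. In both cases the left side of (A.1) is at most $\Delta(y)$.

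For $|s|>\eta$, the left side of (A.1) is at most $\log(6j/\kappa)+2j|y|^\gamma+2j|s|^\gamma$. Since $(|s|/\eta)^\gamma\ge1$, this is at most $C(1+|y|^\gamma)|s|^\gamma$ for a suitable $C$. □
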